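\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{p-1}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bO}{\mathbf{0}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\UF}{\mathrm{UF}}
\newcommand{\PRD}{\mathrm{PRD}}
\DeclareMathOperator{\Med}{Med}
\renewcommand{\qedsymbol}{$\blacksquare$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remarks}{Remarks}[section]
\newtheorem{example}{Example}[subsection]

\title{Exact computation of projection regression depth:\\ a short proof}
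\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projection regression depth (PRD) is defined through a supremum over all
unit directions in $\R^p$. The main theorem of Zuo (2019) states that, for
$n$ observations, it can nevertheless be computed exactly, at cost
$O(n^2\log n)$ if $p=2$ and $O(N(n,p)(p^3+n\log n+np^{1.5}+npN_{iter}))$ if
$p>2$. Here $N(n,p)$ has order $n^{p(p-1)}$ for fixed $p$, and $N_{iter}$
counts the steps of a nonconvex solver. We give a short, self-contained
proof. One application of the Lagrange multiplier rule shows that an optimal
direction belongs to an explicit finite list, each member of which comes
from a cubic equation. It is then enough to evaluate a median along each
listed direction. No cones are enumerated and no solver is called. For $p>2$
the argument also lowers the cost to $O(n^{p+2})$.
\end{abstract}

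\section{Introduction}

A depth function ranks points by how central they are in a data set. Two
widely used location depths, the halfspace depth (Tukey (1975)) and the
projection depth (see Zuo (2003)), have counterparts in regression. The
first leads to the regression depth of Rousseeuw and Hubert (1999). The
second leads to the projection regression depth (PRD) of Zuo (2021), which
builds on the projection estimates of Maronna and Yohai (1993).

Consider the linear model $y=\bw'\bb+e$, where $\bw=(1,\bx')'$ and $\bb$
belong to $\R^p$, $p\ge2$. Given independent copies $(\bx_i',y_i)'$,
$i=1,\dots,n$, of $(\bx',y)'$, the \emph{unfitness} and the \emph{depth} of
a parameter $\bb$ are
\begin{equation}\label{def}
\UF=\frac{1}{S_y}\,\sup_{\bv\in\Sp}
\Big|\Med\Big\{\frac{y_i-\bw_i'\bb}{\bw_i'\bv}:\ \bw_i'\bv\ne0\Big\}\Big|,
\qquad \PRD=\frac1{1+\UF}.
\end{equation}
Here $\Sp$ is the unit sphere and $S_y$ is the median absolute deviation of
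the $y_i$. The median of an even number of values is the average of the
middle two.

Zuo (2019) (Z19) took up the exact computation of \eqref{def}. We refer
throughout to the revised version of that paper, which uses this ordinary
median. Its Theorem 2.1 gives the two bounds quoted in the abstract. The
argument there writes the objective in seven cases and cuts the sphere into
cones on which the ratios have a fixed order. It then searches for these
cones and runs a linear or a nonconvex program on each. In the plane it uses
a ``median sequence'' of arcs. Zuo (2020, Theorem 3.1) also proceeds by
cones and solvers. We know of no other proof.

The goal of this article is to prove the theorem by looking only at a
maximizing direction. Keep the zero denominators, and the ties with the two
middle ratios, that occur there. Locally the objective is then the average
of two fixed ratios, and its stationary points are given by a cubic
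equation.

Several ingredients come from earlier work. The points $\bt_i$ used below
are those of Z19. Reduction to finitely many directions is known for the
location projection depth (Zuo and Lai (2011), Liu, Zuo and Wang (2013), Liu
and Zuo (2014)), where the objective is piecewise linear fractional and the
edges of the cones suffice. Dyckerhoff and Mozharovskyi (2016) compute the
halfspace depth by projecting onto orthogonal complements of small sets of
data vectors. Our planar sweep is the classical circular sequence (Goodman
and Pollack (1980), Edelsbrunner (1987)), which Z19 also uses. Fixing the
active constraints and applying Lagrange's rule is standard in optimization.
Our contribution is the treatment of zero denominators in Proposition
\ref{max} and the explicit list of directions in Proposition \ref{cand}.

Section 2 states the problem, proves the theorem, and gives the algorithm
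and an example. Section 3 concludes.

\section{Computation of PRD}

\subsection{The computation problem}

Write $r(\bb)=y-\bw'\bb$ and $r_i=y_i-\bw_i'\bb$. The assumptions are those
of Z19:
\begin{center}
\textbf{(A1)} $P(\bw'\bv=0)=0$ for all $\bv\in\Sp$;\qquad
\textbf{(A2)} $P(r(\bb)=0)=0$ for all $\bb\in\R^p$.
\end{center}
By (A2), almost surely (a.s.) the $r_i$ are nonzero and the $y_i$ are
distinct, so that $S_y>0$. Since $S_y$ does not involve $\bv$, we drop the
factor $1/S_y$ until the final output. With $\bt_i=\bw_i/r_i$, the task is
to compute
\[
\UF=\sup_{\bv\in\Sp}|g(\bv)|,\qquad
g(\bv)=\Med\{1/\bt_i'\bv:\ \bt_i'\bv\neq0\}.
\]
Let $q$ be the number of distinct hyperplanes spanned by the points
$\bt_i$. Z19 assumes $q>1$, and accordingly we take $n>p$. The bound of Z19
for $p>2$ is
\begin{equation}\label{TC}
O\big(N(n,p)(p^3+n\log n+np^{1.5}+npN_{iter})\big),\qquad
N(n,p)=2\sum_{i=0}^{p-1}\binom{q-1}{i}.
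\end{equation}

We count exact operations on real numbers: arithmetic, comparisons, and
finding the real roots of a polynomial of degree at most three. Root finding
can be confined to the output step; see Remarks \ref{rem}(II). We use the
fact that the median of $n$ numbers can be found in $O(n)$ operations (Blum
et al.\ (1973)).

\subsection{Exact computation}

\subsubsection{Theoretical results}

\begin{lemma}\label{gp}
Under (A1)--(A2) the following holds a.s.
\begin{quote}
\textbf{\textup{(G)}} Any $p$ of the $\bt_i$ are linearly independent, and
no $p+1$ of them lie on a hyperplane.
\end{quote}
In particular, $q=\binom np$ a.s.
\end{lemma}

\begin{proof}
Let $\bt=\bw/r(\bb)$. Every hyperplane has an equation $\bt'\bv=0$ or
$\bt'\bv=1$ with $\bv\ne\bO$. These equations say that $\bw'\bv=0$ and that
$r(\bb+\bv)=0$, respectively, so $\bt$ falls on any fixed hyperplane with
probability zero. Conditioning on the other observations, we see that a.s.\
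no $\bt_i$ lies in the affine hull of $p$ or fewer points of
$\{\bO\}\cup\{\bt_j:j\ne i\}$. This gives (G).
\end{proof}

From now on the sample is fixed and satisfies (G). Instead of deleting a
ratio with zero denominator, we give it the value $+\infty$. Thus, with
$1/0=+\infty$, put
\[
k_i(\bv)=1/\bt_i'\bv,\qquad
G(\bv)=\Med\{k_1(\bv),\dots,k_n(\bv)\}\in(-\infty,+\infty].
\]

\begin{proposition}\label{max}
$G$ attains its maximum on $\Sp$, and this maximum equals $\UF$. It is
finite if and only if $n\ge2p-1$.
\end{proposition}

\begin{proof}
Each $k_i$ is upper semicontinuous, and the median is continuous and
nondecreasing on $(-\infty,+\infty]^n$. So $G$ is upper semicontinuous and
attains its maximum on the compact sphere.

Appending values $+\infty$ to a list cannot lower its median, so $g\le G$.
As $g$ is odd, $\UF=\sup g\le\max G$. Conversely, fix $\bv\in\Sp$. By (G)
the $\bt_i$ orthogonal to $\bv$ are linearly independent, so some $\bh$ has
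$\bt_i'\bh=1$ for all of them. Let $\bv_\varepsilon$ be the unit vector
along $\bv+\varepsilon\bh$. For small $\varepsilon>0$ no
$\bt_i'\bv_\varepsilon$ vanishes, and $k_i(\bv_\varepsilon)\to k_i(\bv)$ for
every $i$ as $\varepsilon\downarrow0$. Hence
$G(\bv)=\lim g(\bv_\varepsilon)\le\UF$.

Finally, $G(\bv)=+\infty$ exactly when at least $n/2$ of the $\bt_i'\bv$
vanish. By (G), the largest number that vanish together is $p-1$.
\end{proof}

We now define the list of directions. Put $\bt_0=\bO$. For
$a,b\in\{1,\dots,n\}$, possibly equal, let
\[
\Delta_{ab}=\{\bt_i-\bt_j:\ 1\le i\le n,\ j\in\{0,a,b\},\ j\ne i\},
\]
a set of at most $3n$ nonzero vectors. Choose a subset
$D\subset\Delta_{ab}$ with $0\le|D|\le p-1$, and let $\bA$ and $\bB$ be the
orthogonal projections of $\bt_a$ and $\bt_b$ onto $D^\perp$. If
$\bB\ne\bO$, then
\begin{equation}\label{cubic}
(\bA-s\bB)'(\bA+s^2\bB)=0
\end{equation}
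is a cubic equation in $s$, with leading coefficient $-\|\bB\|^2$. For each
real root $s$ with $\bA+s^2\bB\ne\bO$, call the unit vector along
$\bA+s^2\bB$ a \emph{candidate}. Each triple $(a,b,D)$ yields at most three
candidates.

\begin{proposition}\label{cand}
If $0<\UF<\infty$, then every maximizer of $G$ on $\Sp$ is a candidate.
\end{proposition}

\begin{proof}
Let $\bv$ be a maximizer and write $u_i=\bt_i'\bv$. Let $k_a(\bv)$ and
$k_b(\bv)$ be the two middle values among the $k_i(\bv)$, with $a=b$ if $n$
is odd. Both are finite, so $u_a,u_b\neq0$. Let $D$ be a maximal linearly
independent set among the vectors of $\Delta_{ab}$ orthogonal to $\bv$. Then
$|D|\le p-1$ and $\bv\in D^\perp$. Also $\bB\ne\bO$, because $\bB'\bv=u_b$.

Move from $\bv$ to a nearby unit vector $\bz\in D^\perp$. Every vector of
$\Delta_{ab}$ orthogonal to $\bv$ is orthogonal to $\bz$. Thus the infinite
$k_i$ stay infinite, and every tie with $k_a$ or $k_b$ persists. The finite
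$k_i$ vary continuously, so strict inequalities persist too. Hence $k_a$ and
$k_b$ are still the middle values, and
\[
2G(\bz)=\frac1{\bA'\bz}+\frac1{\bB'\bz}.
\]
The right side therefore has a local maximum at $\bv$ on the unit sphere of
$D^\perp$. By Lagrange's rule in $D^\perp$ (trivial if this space is a
line), there is a real $\lambda$ with
\[
\bA/u_a^2+\bB/u_b^2=\lambda\bv .
\]
The inner product with $\bv$ gives $\lambda=1/u_a+1/u_b=2\,\UF>0$. So $\bv$
is a positive multiple of $\bA+s^2\bB$, where $s=u_a/u_b$. Since
$(\bA-s\bB)'\bv=u_a-su_b=0$, this $s$ solves \eqref{cubic}.
\end{proof}

\begin{theorem}\label{main}
Assume (A1)--(A2) and let $\bb\in\R^p$. For every sample satisfying (G), and
hence a.s., $\UF$ and $\PRD$ can be computed exactly at worst-case cost
\begin{itemize}
\item[(i)] $O(n^2\log n)$ if $p=2$;
\item[(ii)] $O(n^{p+2})$ if $p>2$. This cost is also $O(nN(n,p))$, and so is
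within the bound \eqref{TC}.
\end{itemize}
The implied constants depend on neither $n$ nor $p$.
\end{theorem}

\begin{proof}
If $n\le2p-2$, then $\UF=\infty$ and $\PRD=0$ by Proposition \ref{max}, and
nothing needs computing. Let $n\ge2p-1$. By the two propositions, any list
$\mathcal V$ of unit vectors that contains all candidates satisfies
\begin{equation}\label{finite}
\UF=\max\big(\{0\}\cup\{G(\bv):\bv\in\mathcal V\}\big).
\end{equation}

(i) \textbf{The case $p=2$.} At most $3n^2$ candidates have $D=\varnothing$.
Any other candidate is one of the two unit normals of some $\bt_i-\bt_j$,
$0\le i<j\le n$. Let $\mathcal V$ consist of the former and of all these
normals, each normal tagged with its pair $(i,j)$. Sort the $O(n^2)$ entries
by angle, at cost $O(n^2\log n)$.

Turn $\bv$ once around the circle, starting at a direction outside
$\mathcal V$. Maintain an array of the labels $1,\dots,n$ sorted by
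$u_i=\bt_i'\bv$, together with the position of each label. The order changes
only at a normal tagged $(i,j)$ with $i\ge1$, where $i$ and $j$ trade
places. No three $\bt_i$ are collinear, so the pairs tied at one direction
are disjoint and can be swapped in any order. After the initial sort, the
array thus costs $O(1)$ per entry of $\mathcal V$.

At each entry, find the number $m$ of negative $u_i$ by binary search in the
array, computing only the $u_i$ that are probed. If
$u_{(1)}\le\dots\le u_{(n)}$ are the sorted values, the $k_i(\bv)$ in
nondecreasing order are
\[
1/u_{(m)},\ \dots,\ 1/u_{(1)},\ \ 1/u_{(n)},\ \dots,\ 1/u_{(m+1)}.
\]
So the middle values can be read off, and $G(\bv)$ costs $O(\log n)$. The
total is $O(n^2\log n)$.

\medskip
(ii) \textbf{The case $p>2$.} Evaluate $G$ at every candidate. The number of
triples $(a,b,D)$ is at most
\[
n^2\sum_{d=0}^{p-1}\frac{(3n)^d}{d!}\le\frac{p\,3^{p-1}}{(p-1)!}\,n^{p+1},
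\]
since the last term of the sum is the largest. A triple costs $O(p^3)$ for
the projections and the cubic, and $O(np)$ for at most three values of $G$.
As $p^43^p/(p-1)!$ is bounded, the total is $O(n^{p+2})$.

It remains to check that $n^{p+1}=O(N(n,p))$. Since $n\ge2p-1$, we omit only
finitely many pairs $(n,p)$ by assuming $n\ge17$. If $p=3$, then
$q=\binom n3$. If $p\ge4$, then $q\ge\binom n4$ and $p-1\le(n-1)/2$. In both
cases $q/(p-1)\ge n(n-2)(n-3)/12\ge n^2$. Therefore
\[
N(n,p)\ge\binom{q-1}{p-2}+\binom{q-1}{p-1}=\binom q{p-1}
\ge\Big(\frac q{p-1}\Big)^{p-1}\ge n^{2p-2}\ge n^{p+1}.\qedhere
\]
\end{proof}

\subsubsection{Exact computation algorithm}

\noindent\textbf{Input:} a sample and a $\bb\in\R^p$ satisfying (G).
\begin{itemize}
\item[(a)] If $n\le2p-2$, return $\UF=\infty$ and $\PRD=0$. Otherwise
compute $S_y$ and the $\bt_i$, and set $M=0$.
\item[(b)] If $p=2$, visit the directions of the sweep in part (i) of the
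proof. If $p>2$, run through the triples $(a,b,D)$, solve \eqref{cubic}, and
visit the resulting candidates. At each visited $\bv$, replace $M$ by
$\max\{M,G(\bv)\}$.
\end{itemize}
\noindent\textbf{Output:} $\UF=M/S_y$ and $\PRD=1/(1+\UF)$.

\begin{remarks}\label{rem}\leavevmode
\begin{itemize}
\item[(I)] Condition (G) adds no hypothesis to the theorem of Z19.
Assumptions (A1)--(A2) concern the population, and the $\bt_i$ that enter
\eqref{TC} are themselves defined only a.s. The proof in Z19 is written for
$q=\binom np$, and Lemma \ref{gp} shows that the other case has probability
zero.

\item[(II)] The bounds remain valid if only arithmetic and comparisons are
allowed before the output step. Store a candidate as $\bA$, $\bB$ and the
rank of $s$ among the real roots of \eqref{cubic}. Each test involving
candidates is then one of finitely many fixed first-order statements about
boundedly many reals, such as $\bt_i'\bA$, $\bt_i'\bB$ and $\bA'\bB$. Every
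first-order formula over the ordered field $\R$ is equivalent to a Boolean
combination of polynomial inequalities (Tarski (1951)). So, given these
reals, each test takes $O(1)$ operations. One cubic and one square root are
solved at the end, for the best direction.

\item[(III)] The planar argument of Z19 (Lemma 2.1 there) asserts that the
middle projected points change only $O(n)$ times around the circle. Counting
these changes is the planar $k$-set problem with $k$ near $n/2$, and the
number can be $\Omega(n\log n)$ (Erd\H{o}s et al.\ (1973)). Our sweep needs
no such count. That argument also evaluates the objective only at the ends
of arcs. The next example shows that for even $n$ the interior candidates
supplied by \eqref{cubic} are needed.
\end{itemize}
\end{remarks}

\subsection{Example}

\begin{example}
Let $p=2$ and $\bb=\bO$, and let the observations $(x_i,y_i)$ be
\[
(-10,-1),\quad(-1,10),\quad(-80,20),\quad(1,-4).
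\]
Along $\bv=\pm(1,z)'/\sqrt{1+z^2}$ we have
$k_i(\bv)=\pm\sqrt{1+z^2}\;y_i/(1+x_iz)$. The order of the ratios changes
only at the normals of the ten vectors $\bt_i-\bt_j$, $0\le i<j\le4$. The
table gives the slope $z$ of these normals and the larger of $G(\bv)$ and
$G(-\bv)$, to three decimals. The ten slopes are distinct, so (G) holds.
\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cccccccccc}
$ij$&01&02&03&04&12&13&14&23&24&34\\ \hline
$z$&$\frac1{10}$&$1$&$\frac1{80}$&$-1$&$\frac{11}{101}$&$\frac3{40}$&
$\frac3{41}$&$-\frac1{78}$&$-\frac73$&$\frac2{25}$\\
$G$&4.148&1.593&4.492&3.710&4.340&3.871&3.737&4.494&3.943&3.716
\end{tabular}
\end{center}
At $\bv=(1,0)'$ the ratios are $-1,10,20,-4$. Their median is $4.5$, which
exceeds every entry of the table. This direction is the candidate with
$a=1$, $b=2$, $D=\varnothing$ and $s=-10$. Indeed $\bA=(-1,10)'$ and
$\bB=(0.1,-0.1)'$, so $\bA-s\bB=(0,9)'$ is orthogonal to
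$\bA+s^2\bB=(9,0)'$. \hfill$\blacksquare$
\end{example}

\section{Concluding remarks}

The exact computation of the PRD reduces to the finite maximum
\eqref{finite}. Both bounds of Z19 follow by counting the directions in it,
with a standard sweep in the plane. For fixed $p>2$, the bound \eqref{TC} is
at least of order $n^{p(p-1)+1}\log n$ and depends on the convergence of a
solver, while the enumeration given here stops after $O(n^{p+2})$
operations. This is still exponential in $p$, so approximate algorithms such
as those of Z19 remain the practical choice for large problems.

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}
\setlength{\parskip}{2pt}

\noindent\hspace*{-1.5em}Blum, M., Floyd, R.W., Pratt, V., Rivest, R.L. and
Tarjan, R.E. (1973). Time bounds for selection. \emph{J. Comput. System
Sci.} 7, 448--461.

Dyckerhoff, R. and Mozharovskyi, P. (2016). Exact computation of the
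halfspace depth. \emph{Comput. Statist. Data Anal.} 98, 19--30.

Edelsbrunner, H. (1987). \emph{Algorithms in Combinatorial Geometry}.
Springer.

Erd\H{o}s, P., Lov\'asz, L., Simmons, A. and Straus, E.G. (1973). Dissection
graphs of planar point sets. In \emph{A Survey of Combinatorial Theory},
139--149. North-Holland.

Goodman, J.E. and Pollack, R. (1980). On the combinatorial classification of
nondegenerate configurations in the plane. \emph{J. Combin. Theory Ser. A}
29, 220--235.

Liu, X. and Zuo, Y. (2014). Computing projection depth and its associated
estimators. \emph{Stat. Comput.} 24, 51--63.

Liu, X., Zuo, Y. and Wang, Z. (2013). Exactly computing bivariate projection
depth contours and median. \emph{Comput. Statist. Data Anal.} 60, 1--11.
arXiv:1112.6162.

Maronna, R.A. and Yohai, V.J. (1993). Bias-robust estimates of regression
based on projections. \emph{Ann. Statist.} 21, 965--990.

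Rousseeuw, P.J. and Hubert, M. (1999). Regression depth (with discussion).
\emph{J. Amer. Statist. Assoc.} 94, 388--433.

Tarski, A. (1951). \emph{A Decision Method for Elementary Algebra and
Geometry}, 2nd ed. University of California Press.

Tukey, J.W. (1975). Mathematics and the picturing of data. In \emph{Proc.
International Congress of Mathematicians (Vancouver, 1974)}, Vol. 2,
523--531.

Zuo, Y. (2003). Projection-based depth functions and associated medians.
\emph{Ann. Statist.} 31, 1460--1490.

Zuo, Y. (2019). Computation of projection regression depth and its induced
median. arXiv:1905.11846.

Zuo, Y. (2020). Exact computation of projection regression depth and fast
computation of its induced median and other estimators. arXiv:2005.01262.

Zuo, Y. (2021). On general notions of depth for regression. \emph{Statist.
Sci.} 36, 142--157.

Zuo, Y. and Lai, S. (2011). Exact computation of bivariate projection depth
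and the Stahel--Donoho estimator. \emph{Comput. Statist. Data Anal.} 55,
1173--1179.
\par
\endgroup

\end{document}
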